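\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PL}{P_{\textit{L\'evy}}}

\begin{document}
\title{A Short Convergence Proof for Random Walk Learning with L\'evy Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Liu, El Rouayheb and Dwyer for Metropolis-Hastings with L\'evy Jumps (MHLJ), a decentralized SGD algorithm driven by a random walk. If the algorithm is started at the optimum, it stays in a fixed ball and moves slowly on every sample path. One telescoping sum then leads to a scalar recursion that contains both the convergence rate and the error gap. Other starting points follow by contraction. No concentration inequality, perturbation theorem or stationary start is needed. The proof also repairs a step of the original argument.
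\end{abstract}

\section{Introduction}

In random walk learning, a single model travels through a network, and each node it visits improves it with a gradient step on local data. The aim is to solve
\begin{equation}
\min_{x\in\mathbb{R}^d}\ \frac{1}{|V|}\sum_{v\in V}f_v(x) \label{obj}
\end{equation}
without a server. Importance sampling can be implemented in this setting by the Metropolis-Hastings rule, but the walk may then linger at a few nodes. The MHLJ algorithm of Liu, El Rouayheb and Dwyer \cite{liu24} frees it by occasional jumps. Their main theorem bounds the mean square error after $T$ updates by a term of order $1/T$, up to logarithms, plus a gap that is quadratic in the jump probability. We give a simpler proof of this theorem.

\subsection{Previous Work}
The sampling distribution used by MHLJ comes from Needell et al. \cite{needell}, and its random walk implementation from \cite{ayache}. The proof in \cite{liu24} follows Even \cite{even}, who extended a technique of Mishchenko et al. \cite{mishchenko}. It builds an auxiliary sequence backwards from time $T$ and compares the iterates with it. It then bounds the accumulated gradients over every window $[t,T]$, using the concentration theorem of \cite{naor} for a stationary walk and the perturbation theorem of \cite{seneta}. The 2026 extended version \cite{liu26} also builds on the auxiliary sequence and assumes a stationary start.

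The work closest in method to ours compares the current iterate with an earlier one, from which the walk has had time to mix \cite{duchi,bhandari}; see \cite{sarkar} for a recent use. Bhandari et al. \cite{bhandari} keep this argument short by projecting onto a ball. Mitra \cite{mitra} replaces the projection by an induction on second moments. That induction needs a step size inversely proportional to the mixing time, and it leaves the initial error in the noise term.

We also borrow several standard devices. Running SGD twice on the same samples appears in \cite{dieuleveut}, and invariant sets of families of contractions go back at least to \cite{hutchinson}. The series for the difference of two stationary distributions is the usual one in perturbation theory \cite{mitrophanov}. The test function in Lemma~\ref{forget} solves a Poisson equation, as in \cite{bmp}, and our telescoping sum is a relative of that method.

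\subsection{Contributions}
We observe that MHLJ started at the optimum needs no projection, because it cannot leave a ball whose radius is proportional to the noise. This reduces the analysis to a one-step recursion, valid for the whole range of step sizes. The backward sequence, its comparison lemma, the window estimates and both imported theorems are no longer needed. What remains rests on two elementary facts, which we prove: a gradient step contracts distances, and one mixing time halves the distance between two distributions.

We obtain the rate of \cite{liu24} under the same assumptions and with the same step size. The constants are explicit and the walk may start anywhere. We also account for the weak contraction at important nodes, which the original proof overlooks (Remark~\ref{range}).

\subsection{Organization}
Section II fixes the setting, Section III recalls MHLJ, and Section IV states the theorem and two lemmas. The Appendix contains all proofs.

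\section{Problem Setting}

\subsection{Network and Objective Function}
Let $G=(V,E)$ be a finite connected graph with a self-loop at every node. Let $x^*$ solve \eqref{obj}, and put $s_v=\nabla f_v(x^*)$. For all $v\in V$ and $x,y\in\mathbb{R}^d$ we assume the following.

\textit{Assumption 1.} $\|\nabla f_v(x)-\nabla f_v(y)\|\le L_v\|x-y\|$.

\textit{Assumption 2.} $f_v(y)\ge f_v(x)+\langle\nabla f_v(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^2$, where $\mu>0$.

\textit{Assumption 3.} $\|s_v\|\le\sigma_*$.

\subsection{Data Heterogeneity and Importance Sampling}
Let $L_{\min}$, $\bar L$ and $L_{\max}$ be the minimum, mean and maximum of the $L_v$. Note that $\mu\le L_{\min}$. The importance distribution and the weights are
\[
\pi(v)=\frac{L_v}{|V|\bar L},\qquad w_v=\frac{\bar L}{L_v},\qquad W=\max_v w_v=\frac{\bar L}{L_{\min}}.
\]
We treat distributions as row vectors and functions on $V$ as column vectors, so that $\pi\phi=\sum_v\pi(v)\phi(v)$. Since $\pi(v)w_v=1/|V|$,
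\begin{equation}
\pi w=1,\qquad \sum_v\pi(v)w_vs_v=0. \label{unbiased}
\end{equation}

\section{MHLJ Algorithm}
The Metropolis-Hastings matrix $P_{IS}$ moves from $v$ to a neighbor $u\ne v$ with probability $\min\{1/\deg(v),\,L_u/(L_v\deg(u))\}$, and otherwise stays at $v$. It satisfies $\pi P_{IS}=\pi$. With probability $p_J$, MHLJ replaces this move by a jump, which consists of a truncated geometric number of simple random walk steps. We write $\PL$ for the transition matrix of a jump; its form plays no role below. Thus $(v_t)$ is a Markov chain with transition matrix $P$, where
\begin{equation}
P=(1-p_J)P_{IS}+p_J\PL,\qquad x^{t+1}=F_{v_t}(x^t),\qquad F_v(x)=x-\gamma w_v\nabla f_v(x). \label{alg}
\end{equation}
The point $x^0$ is fixed, and $v_0$ has an arbitrary law.

As in \cite{liu24}, $P$ is irreducible and aperiodic. Let $\nu$ be its stationary distribution. Its mixing time is
\[
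\tau=\tau_{mix}=\min\{k\ge1:\ \max_v\|P^k(v,\cdot)-\nu\|_{TV}\le 1/4\},
\]
where $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. The mixing time of $P_{IS}$ is denoted by $\tau_{IS}$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a row.\footnote{The entrywise $\ell_1$ norm is at least as large, and the column version differs by a factor of at most $|V|$. So \eqref{main} holds under each convention.} We measure the sampling bias by
\[
\varepsilon=W\|\nu-\pi\|_{TV}.
\]

\section{Convergence Result}

\begin{theorem}[Convergence of MHLJ; {\cite[Theorem 1]{liu24}}]\label{thm}
Let Assumptions 1--3 hold with $\sigma_*>0$ and $x^0\neq x^*$, and set
\[
\Lambda=\ln\frac{T\mu^2\|x^0-x^*\|^2}{\tau\sigma_*^2\bar L},\qquad
\gamma=\min\Big\{\frac1{\bar L},\frac{\Lambda}{\mu T}\Big\}.
\]
Then
\begin{equation}
\E\|x^T-x^*\|^2\le\tilde{\mathcal O}\Big(\frac{\bar L^2\tau\sigma_*^2}{L_{\min}T}\Big)+\mathcal O\big(p_J^2\|P_{IS}-\PL\|_1^2\big). \label{main}
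\end{equation}
More precisely, suppose that $\Lambda>0$ and $T\ge\Lambda\max\{\bar L/\mu,\,16\tau W\}$, as is the case for all large $T$. Then
\begin{align}
\E\|x^T-x^*\|^2&\le\frac{128\Lambda+3\mu}{\mu^3}\cdot\frac{\bar L^2\tau\sigma_*^2}{L_{\min}T}+\Big(\frac{72\sigma_*^2}{\mu^2}+r_T\Big)\varepsilon^2, \label{explicit}\\
\varepsilon&\le W\min\{\tau,\tau_{IS}\}\,p_J\|P_{IS}-\PL\|_1. \label{eps}
\end{align}
Here $r_T=0$ if $\varepsilon\le1/4$. Otherwise $r_T=32e^{-2\Lambda\bar L/L_{\max}}\|x^0-x^*\|^2$, which tends to $0$ as $T\to\infty$.
\end{theorem}

As in \cite{liu24}, the first term of \eqref{main} suppresses the logarithm and powers of $\mu$. The constant in the second term depends on the losses and the network, and it is bounded uniformly in $T$ and $p_J$. The limiting gap $72\sigma_*^2\varepsilon^2/\mu^2$ saves a factor of order $\bar L/\mu$ over the one derived in \cite{liu24}.

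\begin{remark}[Step size and horizon]\label{range}
The statement in \cite{liu24} only bounds $\gamma$ from above, while its proof takes $\gamma$ at that bound, up to a constant inside the logarithm. We follow the proof, since no rate can hold as $\gamma\to0$. Inequality \eqref{all} below covers every $\gamma\le1/\bar L$ and every $T$, including the cases $\sigma_*=0$ and $x^0=x^*$.

The bound \eqref{main} must be read for large $T$, and the condition $T\ge\Lambda\bar L/\mu$ alone is not enough. Indeed, \cite[Lemma 1]{liu24} uses the contraction factor $1-\gamma\mu$ at every node, whereas $w_vf_v$ is only $\mu w_v$-strongly convex. The example at the end of the Appendix shows that the difference matters.
\end{remark}

To prove the theorem, we run the algorithm a second time along the same walk, starting from the optimum:
\[
z^0=x^*,\qquad z^{t+1}=F_{v_t}(z^t).
\]
The first lemma produces both terms of \eqref{main}.

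\begin{lemma}\label{noise}
For all $0<\gamma\le1/\bar L$ and $t\ge0$,
\[
\E\|z^t-x^*\|^2\le\frac{\sigma_*^2}{\mu^2}\big(64\gamma\bar L\tau W+36\varepsilon^2\big).
\]
\end{lemma}

The two runs approach each other at a speed set by the total weight $S_T=\sum_{t<T}w_{v_t}$. The second lemma concerns the walk alone. It supplies the repair mentioned in Remark~\ref{range}.

\begin{lemma}\label{forget}
If $\varepsilon\le1/4$ and $16\gamma\mu\tau W\le1$, then $\E e^{-2\gamma\mu S_T}\le\frac32e^{-\gamma\mu T}$.
\end{lemma}

\appendix[Proofs]

\subsection{Two Elementary Facts}
First, if $\gamma\le1/\bar L$, then $\gamma w_v\le1/L_v$ and
\begin{equation}
\|F_v(x)-F_v(y)\|\le(1-\gamma\mu w_v)\|x-y\|. \label{contract}
\end{equation}
For $f_v\in C^2$, this holds because the Jacobian of $F_v$ is symmetric with spectrum in $[0,1-\gamma\mu w_v]$. The general case follows by mollification, which preserves Assumptions 1 and 2.

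Second, if the entries of a row vector $\alpha$ sum to zero, then
\begin{equation}
\|\alpha P^k\|_1\le2^{-\lfloor k/\tau\rfloor}\|\alpha\|_1,\qquad\text{and}\qquad\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau. \label{mix}
\end{equation}
Indeed, $P$ preserves zero sums and does not increase the $\ell_1$ norm, while $\alpha P^\tau=\sum_v\alpha(v)(P^\tau(v,\cdot)-\nu)$ has norm at most $\frac12\|\alpha\|_1$. In particular,
\begin{equation}
\sum_{k\ge0}\max_v\|P^k(v,\cdot)-\nu\|_1\le4\tau. \label{mixsum}
\end{equation}

\subsection{Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{noise}]
Write $e_t=z^t-x^*$, $a_t=\gamma w_{v_t}$ and $R=\sigma_*/\mu$. Applying \eqref{contract} to $z^t$ and $x^*$ gives
\begin{equation}
\|e_{t+1}+a_ts_{v_t}\|\le(1-\mu a_t)\|e_t\|. \label{step}
\end{equation}
Hence $\|e_{t+1}\|\le(1-\mu a_t)\|e_t\|+\mu a_tR$. Since $e_0=0$, on every sample path
\begin{equation}
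\|e_t\|\le R,\qquad \|e_{t+1}-e_t\|\le a_t(L_{v_t}R+\mu R)\le2\gamma\bar LR. \label{ball}
\end{equation}
Squaring \eqref{step}, dropping $a_t^2\|s_{v_t}\|^2$ and using $(1-\mu a_t)^2\le1-\mu a_t$, we get
\begin{equation}
\|e_{t+1}\|^2\le\|e_t\|^2-\gamma\phi_t(v_t),\qquad \phi_t(v):=w_v\big(\mu\|e_t\|^2+2\langle s_v,e_{t+1}\rangle\big). \label{drift}
\end{equation}
By \eqref{unbiased}, $\pi\phi_t=\mu\|e_t\|^2$. It remains to compare $\phi_t(v_t)$ with $\pi\phi_t$.

The function $\phi_j$ is determined by $v_0,\dots,v_j$. Set $e_{-1}=0$, so that $\phi_{-1}=0$. By \eqref{ball}, for $j\ge0$,
\[
\|\phi_j-\phi_{j-1}\|_\infty\le W(2\mu R+2\sigma_*)\cdot2\gamma\bar LR=8\gamma\bar LW\mu R^2.
\]
Write $\phi_t=\sum_{j=0}^t(\phi_j-\phi_{j-1})$ and condition the $j$th term on $v_0,\dots,v_j$. The Markov property and \eqref{mixsum} give
\begin{equation}
\E[\phi_t(v_t)-\nu\phi_t]=\sum_{j=0}^t\E\big[(P^{t-j}(v_j,\cdot)-\nu)(\phi_j-\phi_{j-1})\big]\ge-32\gamma\bar L\tau W\mu R^2. \label{tele}
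\end{equation}
Let $m_t=\E\|e_t\|^2$ and $M=\sup_tm_t\le R^2$. Since $\|\phi_t\|_\infty\le W\mu R(\|e_t\|+2\|e_{t+1}\|)$,
\begin{equation}
\E[\nu\phi_t-\pi\phi_t]\ge-\|\nu-\pi\|_1\cdot3W\mu R\sqrt M=-6\varepsilon\mu R\sqrt M. \label{bias}
\end{equation}
Taking expectations in \eqref{drift} and inserting \eqref{tele} and \eqref{bias} yields
\[
m_{t+1}\le(1-\gamma\mu)m_t+\gamma\mu B,\qquad B:=32\gamma\bar L\tau WR^2+6\varepsilon R\sqrt M.
\]
As $m_0=0$ and $\gamma\mu\le1$, induction gives $M\le B$. The lemma follows from $6\varepsilon R\sqrt M\le M/2+18\varepsilon^2R^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{forget}]
Put $\lambda=\gamma\mu$ and define a function on $V$ by
\[
\psi=\tfrac54-2\lambda\sum_{k\ge0}(P^kw-\nu w).
\]
Since $0\le w\le W$, every zero-sum row vector $\alpha$ satisfies $|\alpha w|\le\frac W2\|\alpha\|_1$. So \eqref{mixsum} gives $|\psi-\frac54|\le4\lambda\tau W\le\frac14$, and \eqref{unbiased} gives $\nu w\ge1-\varepsilon\ge\frac34$. Thus $1\le\psi\le\frac32\le2\nu w$, and pointwise
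\[
P\psi=\psi+2\lambda(w-\nu w)\le(1+2\lambda w-\lambda)\psi\le e^{2\lambda w-\lambda}\psi.
\]
Hence $\E[e^{-2\lambda S_{t+1}}\psi(v_{t+1})]\le e^{-\lambda}\,\E[e^{-2\lambda S_t}\psi(v_t)]$. Iterate and use $1\le\psi\le\frac32$.
\end{proof}

\subsection{Formal Proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{contract}, $\|x^T-z^T\|\le e^{-\gamma\mu S_T}\|x^0-x^*\|$. With Lemma~\ref{noise}, this gives, for every $0<\gamma\le1/\bar L$ and every $T$,
\begin{equation}
\E\|x^T-x^*\|^2\le2\|x^0-x^*\|^2\,\E e^{-2\gamma\mu S_T}+\frac{128\gamma\bar L^2\tau\sigma_*^2}{\mu^2L_{\min}}+\frac{72\sigma_*^2}{\mu^2}\varepsilon^2. \label{all}
\end{equation}
Under the stated conditions on $T$, we have $\gamma=\Lambda/(\mu T)$ and $16\gamma\mu\tau W\le1$. If $\varepsilon\le1/4$, Lemma~\ref{forget} bounds the first term of \eqref{all} by
\[
3e^{-\Lambda}\|x^0-x^*\|^2=\frac{3\bar L\tau\sigma_*^2}{\mu^2T}\le\frac{3\bar L^2\tau\sigma_*^2}{\mu^2L_{\min}T}.
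\]
If $\varepsilon>1/4$, that term is at most $r_T\varepsilon^2$, because $2\le32\varepsilon^2$ and $S_T\ge T\bar L/L_{\max}$. This proves \eqref{explicit}.

Finally, $\pi P^k\to\nu$ and $\pi P_{IS}=\pi$, so
\[
\nu-\pi=\sum_{k\ge0}(\pi P-\pi)P^k,\qquad \pi P-\pi=p_J\,\pi(\PL-P_{IS}).
\]
By \eqref{mix}, $\|\nu-\pi\|_1\le2\tau p_J\|P_{IS}-\PL\|_1$. Exchanging the roles of $(P,\nu)$ and $(P_{IS},\pi)$ gives the same bound with $\tau_{IS}$. This proves \eqref{eps}, and \eqref{main} follows.
\end{proof}

\subsection{An Example for Remark~\ref{range}}
This example is not used in the proof. Take a ring with $n\ge3$ nodes and $p_J=0$. On $\mathbb{R}^2$, let $f_v(x)=\frac12(x_1^2+L_vx_2^2)$, where $L_1=n$ and $L_v=1$ for $v\neq1$. Then $\mu=1$, $\bar L<2$, $\pi(1)>\frac12$ and $x^*=0$, and Assumption 3 holds for every $\sigma_*>0$.

Start from $x^0=(1,0)$ and $v_0\sim\pi$. At node $1$, the walk leaves with probability at most $1/n$, and each update multiplies the first coordinate by $1-\gamma w_1\ge1-1/n$. Therefore, for every $\gamma\le1/\bar L$,
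\[
\E\|x^n-x^*\|^2\ge\tfrac12(1-1/n)^{3n}\ge\tfrac1{128}.
\]
Now take $T=n$ and choose $\sigma_*$ so that $\Lambda=n/2$. Then $T\ge\Lambda\bar L/\mu$ and $\gamma=\frac12$, yet $\bar L^2\tau\sigma_*^2/(L_{\min}T)=\bar Le^{-n/2}$. So \eqref{main} cannot hold uniformly under the condition $T\ge\Lambda\bar L/\mu$ alone. Likewise, \cite[Lemma 1]{liu24} would give $\|x^n-x^*\|^2\le2^{-n}$ here, which is false for $n\ge8$.

\end{document}
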